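# Elementary Convergence Proofs for Angle-Based Formation Tracking of Underactuated Planar Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two control laws of Le-Phan, Fan, Nguyen, and Xie, which steer the hand points of disturbed underactuated planar agents to a triangularly angle rigid formation behind constant-velocity leaders. Short, self-contained proofs of both convergence theorems are given. As in the original analysis, the known drift is cancelled exactly, the switching gain dominates the disturbance, and solutions are considered for all positive time. For the law with relative velocities, a weighted energy estimate gives an explicit exponential rate. For the law without them, a change of variables reduces the proof to one energy inequality and one integration by parts. Neither Barbalat's lemma nor uniform continuity of the disturbance is needed. When the gain exceeds the disturbance by a fixed margin, the second law is shown to converge exponentially as well.

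## I. INTRODUCTION

Angle constraints are a convenient way to specify a multi-agent formation because they fix its shape without fixing its location, orientation, or size. Chen [2] expressed the angles of each triangle as a linear equation in the agents' positions, and Chen and Sun [3] used these equations for formation stabilization. For underactuated vessels, the related bearing-based tracking problem was treated in [4].

Recently, Le-Phan, Fan, Nguyen, and Xie [1] proposed two variable structure laws for angle-based tracking of underactuated agents with constant-velocity leaders. The first uses relative velocities and is analyzed through a Hurwitz block matrix and a lemma on vanishing inputs. The second, which is the principal novelty of [1], needs no relative velocities. Its proof assumes that the disturbance is uniformly continuous in the global frame. After a Lyapunov computation, it establishes boundedness and uniform continuity for a chain of signals and applies Barbalat's lemma twice. We are not aware of another proof of either theorem.

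In this paper, both theorems are proved by direct estimates, without invoking any lemma of [1]. The main observation concerns the second law. The velocity error splits into three parts, each driven by the same formation feedback: one with dry friction, one with no friction, and one with viscous friction. The energy inequality of [1] is immediate in these variables, and the equation of the viscous part then forces the feedback to vanish. For this last step, we adapt the short-window averaging used by Farkas and Wegner [5] in their direct proof of Barbalat's lemma.

Section II sets up the model and proves the one geometric fact required. Section III contains the convergence proofs, Section IV evaluates their conditions on an example, and Section V closes the paper.

## II. PRELIMINARIES AND PROBLEM STATEMENT

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, $1$-, and maximum norms of a vector, and $\mathcal R(\theta)$ for the planar rotation by $\theta$. The function $\operatorname{sgn}$ acts componentwise, and $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. Whatever values are chosen,

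$$
\mathbf x^\top\big(\mathbf d-\gamma\operatorname{sgn}(\mathbf x)\big)\le-\big(\gamma-\|\mathbf d\|_\infty\big)\|\mathbf x\|_1. \tag{1}
$$

A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the closed-loop equations almost everywhere under this convention. This includes every Filippov solution on $[0,\infty)$, which is the setting of [1]. Differential relations below hold almost everywhere.

### A. Model of the Agents and Their Hand Points

Agent $i$ has position $\mathbf p_i$, heading $\psi_i$, and surge, sway, and yaw velocities $u_i,v_i,r_i$. With $\mathcal R_i=\mathcal R(\psi_i)$, its motion obeys

$$
\begin{aligned}
\dot{\mathbf p}_i&=\mathcal R_i[u_i,v_i]^\top,\qquad \dot\psi_i=r_i,\\
\dot u_i&=g_{ui}+\delta_{ui}+b_{ui}F_i,\\
\dot v_i&=g_{vi}+\delta_{vi}+b_{vi}T_i,\\
\dot r_i&=g_{ri}+\delta_{ri}+b_{ri}T_i.
\end{aligned}
$$

The inputs are $F_i$ and $T_i$. The $g$'s are known locally Lipschitz functions of $(u_i,v_i,r_i)$, the $b$'s are constants, and the $\delta$'s are bounded measurable disturbances.

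The hand point is $\mathbf h_i=\mathbf p_i+\mathcal R_i[l_i,0]^\top$, so that $\dot{\mathbf h}_i=\mathcal R_i[u_i,\,v_i+l_ir_i]^\top$. A second differentiation gives

$$
\ddot{\mathbf h}_i=\boldsymbol\nu_i+\boldsymbol\zeta_i,\qquad \boldsymbol\zeta_i=\mathcal R_i\mathbf d_i,\qquad \mathbf d_i=[\delta_{ui},\ \delta_{vi}+l_i\delta_{ri}]^\top, \tag{2}
$$

where

$$
\boldsymbol\nu_i=\mathcal R_i\begin{bmatrix}g_{ui}-r_iv_i-l_ir_i^2+b_{ui}F_i\\ g_{vi}+l_ig_{ri}+r_iu_i+(b_{vi}+l_ib_{ri})T_i\end{bmatrix}.
$$

Both control laws prescribe $\boldsymbol\nu_i$ and solve this relation for $F_i$ and $T_i$. This presupposes $b_{ui}\ne0$ and $b_{vi}+l_ib_{ri}\neq0$.

**Remark 1.** The acceleration displayed in [1] omits the term $r_i[-v_i,u_i]^\top$, and [1, Eq. (10)] prints the second input gain as $b_{vi}l_i+b_{ri}$. Both proofs in [1] are carried out with the drift cancelled exactly, that is, for system (2). The same closed loops are studied here.

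### B. Angle Rigidity and the Tracking Problem

Agents $1,\dots,n_l$, with $n_l\ge2$, are leaders, and the other $n_f=n-n_l$ agents are followers. Let $\mathbf h\in\mathbb R^{2n}$ stack the hand points, and let $\mathbf h^*$ be the desired configuration. Denote by $\alpha^*_{mij}$ the counterclockwise angle from $\mathbf h_m^*-\mathbf h_i^*$ to $\mathbf h_j^*-\mathbf h_i^*$. Each prescribed triangle $\triangle ijm$ defines the linear map [2]

$$
\mathbf x\mapsto \sin\alpha^*_{jmi}\,(\mathbf x_i-\mathbf x_m)-\sin\alpha^*_{ijm}\,\mathcal R^\top(\alpha^*_{mij})(\mathbf x_i-\mathbf x_j). \tag{3}
$$

Stacking these maps gives the rigidity matrix $\mathbf R_{\mathcal A}=[\mathbf R_l\ \ \mathbf R_f]$, whose columns are split between leaders and followers. The formation feedback $\mathcal F_i(\mathbf x)$ of follower $i$ is the $i$th two-dimensional block of $\mathbf R_{\mathcal A}^\top\mathbf R_{\mathcal A}\mathbf x$.

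**Assumption 1.** The desired formation is triangularly angle rigid, that is, $\operatorname{rank}\mathbf R_{\mathcal A}=2n-4$. Its points are distinct and its triangles are nondegenerate, as is the case for the generic configurations of [1].

**Assumption 2.** For a constant $\mathbf v_0\in\mathbb R^2$, we have $\mathbf h_i^*(t)=\mathbf h_i^*(0)+t\mathbf v_0$ for all agents and $\mathbf h_i(t)=\mathbf h_i^*(t)$ for the leaders.

Let $\boldsymbol\delta$ stack the errors $\mathbf h_i-\mathbf h_i^*$ of the followers, and put $\bar{\mathbf v}_0=\mathbf 1_{n_f}\otimes\mathbf v_0$. Controller variables and disturbances written without an agent index are also stacked over the followers.

**Problem 1.** Under Assumptions 1 and 2, show that the control laws of [1] yield $\boldsymbol\delta(t)\to\mathbf 0$.

The following fact is known [3], [1, Lemma 1]. A proof is included for completeness.

**Lemma 1.** *Under Assumptions 1 and 2, the matrix $\mathbf L=\mathbf R_f^\top\mathbf R_f$ is positive definite, and the vectors $\mathcal F_i(\mathbf h)$ of the followers stack to $\mathbf L\boldsymbol\delta$.*

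*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The maps (3) are complex linear. They vanish at $\mathbf 1_n$ and, by the law of sines, at $\mathbf h^*$. By the rank condition, the null space of $\mathbf R_{\mathcal A}$ is therefore exactly $\{z_0\mathbf 1_n+z_1\mathbf h^*:z_0,z_1\in\mathbb C\}$. Since $\mathbf h_1^*\ne\mathbf h_2^*$, such a vector vanishes at all leaders only if $z_0=z_1=0$. Thus $\mathbf R_f$ is injective and $\mathbf L$ is positive definite. The second claim follows from $\mathbf R_{\mathcal A}\mathbf h=\mathbf R_{\mathcal A}(\mathbf h-\mathbf h^*)=\mathbf R_f\boldsymbol\delta$. ∎

## III. MAIN RESULTS

### A. Tracking With Relative Velocity

For gains $k,k_P,k_I,\gamma>0$, the first law [1, Eq. (10)] reads, in the global frame,

$$
\begin{aligned}
\boldsymbol\sigma_i&=\dot{\mathbf h}_i+k_P\mathcal F_i(\mathbf h)+k_I\int_0^t\mathcal F_i(\mathbf h(\tau))\,d\tau,\\
\boldsymbol\nu_i&=-k\boldsymbol\sigma_i-\gamma\mathcal R_i\operatorname{sgn}(\mathcal R_i^\top\boldsymbol\sigma_i)-k_P\mathcal F_i(\dot{\mathbf h})-k_I\mathcal F_i(\mathbf h).
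\end{aligned} \tag{4}
$$

The next statement contains [1, Theorem 1] and adds an explicit rate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma\ge\|\mathbf d_i(t)\|_\infty$ for all followers and all $t$. Then every solution of (2), (4) satisfies $\|\mathbf h(t)-\mathbf h^*(t)\|=O(e^{-\rho t})$ whenever*

$$
0<\rho<\min\{k,\ k_I/k_P,\ k_P\lambda_{\min}(\mathbf L)/2\}.
$$

*Proof.* By (2) and (4),

$$
\dot{\boldsymbol\sigma}_i=-k\boldsymbol\sigma_i+\mathcal R_i\big(\mathbf d_i-\gamma\operatorname{sgn}(\mathcal R_i^\top\boldsymbol\sigma_i)\big).
$$

As in [1], inequality (1) gives $\boldsymbol\sigma_i^\top\dot{\boldsymbol\sigma}_i\le-k\|\boldsymbol\sigma_i\|^2$, and so $\|\boldsymbol\sigma(t)\|\le e^{-kt}\|\boldsymbol\sigma(0)\|$. Now set

$$
\mathbf w=e^{\rho t}\Big(\int_0^t\boldsymbol\delta(\tau)\,d\tau+(k_I\mathbf L)^{-1}\bar{\mathbf v}_0\Big),
$$

so that $\boldsymbol\delta=e^{-\rho t}(\dot{\mathbf w}-\rho\mathbf w)$. By Lemma 1, the definition of $\boldsymbol\sigma$ becomes

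$$
\ddot{\mathbf w}+\mathbf D\dot{\mathbf w}+\mathbf K\mathbf w=e^{\rho t}\boldsymbol\sigma,
$$

where $\mathbf D=k_P\mathbf L-2\rho\mathbf I$ and $\mathbf K=(k_I-\rho k_P)\mathbf L+\rho^2\mathbf I$ are positive definite. Hence

$$
\frac{d}{dt}\big(\|\dot{\mathbf w}\|^2+\mathbf w^\top\mathbf K\mathbf w\big)=-2\dot{\mathbf w}^\top\mathbf D\dot{\mathbf w}+2e^{\rho t}\dot{\mathbf w}^\top\boldsymbol\sigma\le\frac{e^{2\rho t}\|\boldsymbol\sigma\|^2}{2\lambda_{\min}(\mathbf D)}.
$$

The right-hand side is integrable because $\rho<k$. Thus $\mathbf w$ and $\dot{\mathbf w}$ are bounded, and $\boldsymbol\delta=O(e^{-\rho t})$. ∎

The exponential weighting used here is a classical device; see, for example, [6].

### B. Tracking Without Relative Velocity

For gains $k_1,k_2,k_3,\gamma>0$ and $\mathbf s_i=-\mathcal F_i(\mathbf h)$, the second law [1, Eq. (14)] is

$$
\begin{aligned}
\boldsymbol\nu_i&=\mathbf s_i+\dot{\boldsymbol\eta}_i+\gamma\operatorname{sgn}(\boldsymbol\eta_i-\dot{\mathbf h}_i),\\
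\dot{\boldsymbol\Upsilon}_i&=k_1(\boldsymbol\eta_i-\boldsymbol\Upsilon_i),\\
\dot{\boldsymbol\eta}_i&=k_2\mathbf s_i-k_3\dot{\boldsymbol\Upsilon}_i,
\end{aligned} \tag{5}
$$

with arbitrary initial values. Since $\|\boldsymbol\zeta_i\|_\infty\le\|\mathbf d_i\|\le\sqrt2\|\mathbf d_i\|_\infty$, the gain condition $\gamma>\sqrt2\|\mathbf d_i\|_\infty$ of [1] implies the one below. The next statement therefore contains [1, Theorem 2].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Along every solution of (2), (5) for which $\gamma\ge\|\boldsymbol\zeta_i(t)\|_\infty$ for all followers and all $t$, we have $\mathbf h(t)-\mathbf h^*(t)\to\mathbf 0$.*

*Proof.* Let $\mathbf h^F$ stack the followers' hand points. Split the velocity error as $\dot{\boldsymbol\delta}=\mathbf x_1+\mathbf x_2+\mathbf x_3$, where

$$
\mathbf x_1=\dot{\mathbf h}^F-\boldsymbol\eta,\qquad
\mathbf x_2=\frac{\boldsymbol\eta+k_3\boldsymbol\Upsilon}{1+k_3}-\bar{\mathbf v}_0,\qquad
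\mathbf x_3=\frac{k_3(\boldsymbol\eta-\boldsymbol\Upsilon)}{1+k_3}.
$$

Put $a=k_1(1+k_3)$, $c_2=k_2/(1+k_3)$, and $c_3=k_3c_2$. Then (2) and (5) read

$$
\dot{\mathbf x}_1=\mathbf s+\boldsymbol\zeta-\gamma\operatorname{sgn}(\mathbf x_1),\qquad
\dot{\mathbf x}_2=c_2\mathbf s,\qquad
\dot{\mathbf x}_3=c_3\mathbf s-a\mathbf x_3, \tag{6}
$$

with $\mathbf s=-\mathbf L\boldsymbol\delta$ by Lemma 1. Consider the energy

$$
V=\tfrac12\big(\boldsymbol\delta^\top\mathbf L\boldsymbol\delta+\|\mathbf x_1\|^2+\|\mathbf x_2\|^2/c_2+\|\mathbf x_3\|^2/c_3\big).
$$

Its first term has derivative $-\mathbf s^\top(\mathbf x_1+\mathbf x_2+\mathbf x_3)$, which cancels the three contributions of $\mathbf s$ from (6). By (1),

$$
\dot V\le-(a/c_3)\|\mathbf x_3\|^2.
$$

Thus $\int_0^\infty\|\mathbf x_3\|^2dt<\infty$. Moreover, $V\le V(0)$, so $\dot{\mathbf s}=-\mathbf L(\mathbf x_1+\mathbf x_2+\mathbf x_3)$ is bounded in norm by a constant $M$.

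Fix $\varepsilon>0$. The weight $\varphi(\tau)=6\tau(\varepsilon-\tau)/\varepsilon^3$ is nonnegative on $[0,\varepsilon]$, has integral one there, and vanishes at both endpoints. Integrating the last equation of (6) by parts against it gives

$$
\int_0^\varepsilon\varphi(\tau)\,\mathbf s(t+\tau)\,d\tau=\frac1{c_3}\int_0^\varepsilon\big(a\varphi(\tau)-\varphi'(\tau)\big)\,\mathbf x_3(t+\tau)\,d\tau. \tag{7}
$$

The left-hand side is within $M\varepsilon$ of $\mathbf s(t)$. The right-hand side tends to zero as $t\to\infty$ by the Cauchy–Schwarz inequality, since $\int_t^\infty\|\mathbf x_3\|^2d\tau\to0$. Hence $\limsup_{t\to\infty}\|\mathbf s(t)\|\le M\varepsilon$. As $\varepsilon$ is arbitrary, $\boldsymbol\delta=-\mathbf L^{-1}\mathbf s\to\mathbf 0$. ∎

**Remark 2 (Comparison With the Original Proof).** The function $V$ is the Lyapunov function of [1], written in coordinates that diagonalize the filter. Identity (7) replaces both applications of Barbalat's lemma, together with the acceleration bounds and uniform continuity arguments that prepare them. The disturbance enters only through (1). In particular, $\boldsymbol\zeta_i=\mathcal R(\psi_i)\mathbf d_i$ need not be uniformly continuous, a requirement that involves the closed-loop heading as well as the disturbance.

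The proofs of the two theorems of [1] are now complete. The variables in (6) also give a convergence rate for the second law, for which [1] states none.

**Corollary 1.** *In Theorem 2, suppose that $\gamma-\|\boldsymbol\zeta_i(t)\|_\infty\ge\mu$ for a constant $\mu>0$, all followers, and all $t$. Then $\dot{\mathbf h}^F=\boldsymbol\eta$ after a finite time, and $\boldsymbol\delta$ and $\dot{\boldsymbol\delta}$ tend to zero exponentially, with a prefactor depending on the solution.*

*Proof.* By Theorem 2, $\|\mathbf s\|\le\mu/2$ from some time on. From that time, (1) and (6) give $\mathbf x_1^\top\dot{\mathbf x}_1\le-\frac\mu2\|\mathbf x_1\|$. Hence $\|\mathbf x_1\|$ decreases at rate at least $\mu/2$ until it reaches zero, where it stays.

Afterwards, $(\boldsymbol\delta,\mathbf x_2,\mathbf x_3)$ obeys a linear time-invariant system. In an eigenbasis of $\mathbf L$, the block belonging to an eigenvalue $\lambda>0$ has characteristic polynomial

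$$
z^3+az^2+(c_2+c_3)\lambda z+ac_2\lambda.
$$

By the Routh–Hurwitz criterion, a cubic $z^3+a_2z^2+a_1z+a_0$ with positive coefficients has all its roots in the open left half-plane if $a_2a_1>a_0$. This holds here because $c_3>0$. ∎

**Remark 3 (Internal Dynamics).** Like the two theorems of [1], the results above concern the hand points. Boundedness of the sway and yaw velocities depends on the functions $g$ and is a separate question, discussed for surface vessels in [1, Remark 1].

## IV. ILLUSTRATIVE EXAMPLE

We evaluate the conditions above for the square formation of four vessels simulated in [1, Sec. IV]. No new simulation is reported. In complex notation, the matrices listed there give

$$
\mathbf R_f=\begin{bmatrix}0&-1/\sqrt2\\-1&(1-\mathrm i)/2\end{bmatrix},
$$

so the eigenvalues of $\mathbf L$ are $1\pm1/\sqrt2$. The vessel parameters and disturbances give $\|\mathbf d_i\|_\infty\le0.5$.

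For the first law, [1] takes $k=3$, $k_P=1.5$, $k_I=0.15$, and $\gamma=2$. Theorem 1 then guarantees every rate $\rho<0.1$. This is close to the decay rate of the slowest mode on $\boldsymbol\sigma=\mathbf 0$, which is about $0.104$. For the second law, [1] takes $\gamma=5$, so Corollary 1 applies with $\mu=4$ and the convergence is exponential.

## V. CONCLUSION

Both tracking theorems of [1], for triangularly angle rigid formations with constant-velocity leaders, have been proved by elementary estimates. For the law without relative velocities, one energy inequality and one integration by parts suffice. The argument covers all measurable disturbances dominated by the switching gain, and a fixed gain margin makes the convergence exponential.
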